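# Expansive Viscosity Maps for Equilibrium Problems on Hadamard Manifolds: A Sharp Threshold and Lower Bounds for Deterministic Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity subgradient extragradient method of Oyewole and Reich selects a point $p=P_Sf(p)$ from the solution set $S$ of a pseudomonotone equilibrium problem, where $f$ is a $\psi$-contraction. We determine how far the assumption on $f$ can be relaxed. Suppose that the curvature is at most $-a^2<0$ and that $f$ points inward at infinity. We prove that the method, with convex subproblems and summable inertial displacements, converges if the local Lipschitz constant of $f$ at each $x$ is at most $\cosh(a\,d(x,f(x)))$. Thus $f$ may be expansive. In hyperbolic space, no deterministic method admits a continuous bound that is larger at even one displacement. This holds for oracles of arbitrary finite precision in dimension at least two, and for exact proximal and derivative oracles in dimension at least three. We also treat an arbitrary inward $C^1$ map with nondegenerate fixed points on any Hadamard manifold of dimension at least two. For such a map, some finite-precision method always converges if and only if the viscosity method does, and this happens exactly when the selected point is always unique.

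## 1. Introduction

Equilibrium problems [1] provide a common form for convex minimization, variational inequalities and games. Their study on Hadamard manifolds goes back to Colao et al. [2]. Given a closed convex subset $K$ of a Hadamard manifold $M$ and a bifunction $g$, the solution set is
$$S=\mathrm{Sol}(g,K)=\{x\in K:\ g(x,y)\ge0\ \ \forall y\in K\}.$$

Oyewole and Reich [3] combined the subgradient extragradient method [4] with inertia, adaptive step sizes and Moudafi's viscosity step [5]. In finite dimensions, the role of the viscosity map $f:M\to M$ is to select a solution. The limit should belong to
$$H(S)=\{p\in S:\ p=P_Sf(p)\}.\tag{1}$$
In [3], $f$ is a $\psi$-contraction, and a further contraction condition is imposed along the iterates.

Contractive assumptions are customary in this area. Suzuki [6] treated Meir–Keeler contractions in Banach spaces, and hierarchical problems with generalized contractions on Hadamard manifolds were studied in [7–9]. For nonexpansive maps in Hilbert spaces, see Xu [10]. In convex bilevel optimization, convergence to one of several solutions is obtained under additional conditions relating the lower-level function to the parameters [11–13].

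On the negative side, Bolte and Pauwels [14] constructed badly behaved regularization paths. Zhang et al. [15] showed that zero-respecting methods cannot approximate the optimal value of a simple bilevel problem in a prescribed number of steps. These results do not exclude a method whose iterates converge on every instance. We know of no earlier determination of the largest class of viscosity maps for which such a method exists.

Our contributions are the following. Here "inward" is a condition at infinity, satisfied by $\psi$-contractions and by maps with bounded range.

(i) In curvature at most $-a^2<0$, an inward map $f$ may have local Lipschitz constant up to and including $\cosh(a\,d(x,f(x)))$. Summability of the inertial displacements is used only when $H(S)$ has several points (Theorem 1).

(ii) We prove lower bounds for all deterministic methods that are required to converge to *some* point of $H(S)$. They hold for finite-precision oracles on every Hadamard manifold of dimension at least two (Theorem 2). They hold for exact oracles in Euclidean and hyperbolic spaces of dimension at least three (Theorem 3).

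(iii) In dimension at least two, among inward $C^1$ maps with nondegenerate fixed points, no finite-precision method handles a map that the viscosity method cannot handle (Theorem 4). No monotonicity or contractivity of $f$ is assumed. Two isolated selected points for a single convex set already defeat every such method.

(iv) We identify the critical Lipschitz bound of each Hadamard manifold in terms of Jacobi fields. In hyperbolic space it is the bound in (i) (Theorem 5).

Section 2 contains preliminaries and Section 3 the main results. Two applications are given in Section 4, an example in Section 5, and concluding remarks in Section 6.

## 2. Preliminaries

Let $M$ be a Hadamard manifold of dimension $m$, and write $\log_x=\exp_x^{-1}$. We denote by $\mathbb H^m_a$ the hyperbolic space of curvature $-a^2<0$. The letters $c,C$ denote positive constants that may change from line to line.

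We use the following standard facts [16,17]. The distance is jointly convex, and $\log_x$ is nonexpansive. The function $d^2(\cdot,p)$ is smooth, with gradient $-2\log_{(\cdot)}p$ and Hessian at least $2$. Moreover,
$$d^2(x,y)+d^2(y,z)-2\langle\log_yx,\log_yz\rangle\le d^2(x,z).\tag{2}$$
The projection $P_S$ onto a closed convex set is nonexpansive. A point $p\in S$ equals $P_Sy$ exactly when $\langle\log_py,\log_pz\rangle\le0$ for all $z\in S$. If $\varphi$ is convex and $z$ minimizes $\varphi+d^2(w,\cdot)/(2\lambda)$ over a closed convex set containing $u$, then
$$2\lambda(\varphi(z)-\varphi(u))\le d^2(w,u)-d^2(w,z)-d^2(z,u).\tag{3}$$

As in [3], we assume that $S\neq\emptyset$ and that $g:M\times M\to\mathbb R$ satisfies:

- **(A1)** $g(x,x)=0$ on $M$, and $g(x,y)\ge0$ implies $g(y,x)\le0$ for $x,y\in K$;
- **(A2)** $g(\cdot,y)$ is upper semicontinuous;
- **(A3)** $g(x,\cdot)$ is convex and subdifferentiable;
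- **(A4)** $g(x,z)\le g(x,y)+g(y,z)+c_1d^2(x,y)+c_2d^2(y,z)$ on $M$, with $c_1,c_2>0$.

By Minty's argument, $S=\{p\in K:g(y,p)\le0\ \forall y\in K\}$, so $S$ is closed and convex.

For a continuous map $f:M\to M$, put
$$V(x)=\log_xf(x),\qquad \ell(x)=d(x,f(x)),\qquad \operatorname{lip}f(x)=\limsup_{y\to x}\frac{d(f(x),f(y))}{d(x,y)}.$$
For any closed convex $S$, the set (1) consists of the $p\in S$ with $\langle V(p),\log_py\rangle\le0$ for all $y\in S$.

**Definition 1.**

(a) The map $f$ is *inward* if $d(x,o)-d(f(x),o)\to\infty$ as $d(x,o)\to\infty$, for one, hence every, $o\in M$.

(b) An *orthogonal segment* is a nontrivial geodesic segment along which $V$ is nonzero and perpendicular to the segment.

(c) For $f\in C^1$, a *repelling direction* at a point $x$ with $V(x)\ne0$ is a unit vector $e\perp V(x)$ with $\langle\nabla_eV,e\rangle>0$.

(d) A fixed point $x$ of $f\in C^1$ is *nondegenerate* if $\nabla V(x)=df_x-I$ is invertible.

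If $f$ is inward, $p\in S$ and $A\ge0$, there is $R$ such that
$$d(f(x),p)\le\max\{R,d(x,p)\}-A\qquad\forall x\in M.\tag{4}$$
Then $P_S\circ f$ maps $\bar B(p,R)$ into itself, and $H(S)\ne\emptyset$ by Brouwer's theorem.

For $m\ge2$ and $D\ge0$, define
$$\Lambda_M(D)=\inf\|J(D)\|.\tag{5}$$
The infimum is over unit-speed geodesics $\gamma$ and Jacobi fields $J$ along $\gamma$ with
$$\|J(0)\|=1,\qquad J(0)\perp\gamma'(0),\qquad\langle J'(0),J(0)\rangle\ge0.$$
If the curvature is at most $-a^2$, a normal Jacobi field satisfies $\|J\|''\ge a^2\|J\|$ wherever it is nonzero. Hence $\Lambda_M(D)\ge\cosh(aD)$, with equality in $\mathbb H^m_a$.

Suppose that $f\in C^1$ and $\ell(x)>0$. Let $J$ be the Jacobi field along the unit-speed geodesic from $x$ to $f(x)$ with endpoint values $e$ and $df_xe$. Differentiating $\exp_x(tV(x)/\ell)$ in $x$, with $\ell=\ell(x)$ held fixed, gives
$$\nabla_eV=\ell(x)J'(0).\tag{6}$$

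Our lower bounds use only minimization problems. A *test function* is a convex function $h:M\to\mathbb R$ with nonempty compact set of minimizers. With $K=M$, the bifunction $g(x,y)=h(y)-h(x)$ satisfies (A1)–(A4), and $S=\operatorname{argmin}h$.

**Definition 2.** A *method* knows $M$ and $f$. At step $n$ it makes a query about $h$ and then outputs $x_n\in M$. Its queries and outputs are arbitrary deterministic functions of the replies received.

(a) A *finite-precision method* names a ball and a positive tolerance. It receives an entire convex function that differs from $h$ on that ball by at most the tolerance.

(b) An *exact method* names $w\in M$ and $\lambda\ge0$. It receives $y=\operatorname{prox}_{\lambda h}(w)$ and the germ of $h$ at $y$. For $\lambda=0$ we set $y=w$, so values, subgradients and all existing derivatives are available.

A method *succeeds for $f$* if, for every test function and all valid replies, $x_n$ converges to a point of $H(\operatorname{argmin}h)$.

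**Remark 1.** Suppose that each term of a sequence $x_k(h)$ depends continuously on $h$ under locally uniform convergence. Then its limits can be reproduced by a finite-precision method. At step $n$, request tolerance $1/n$ on $\bar B(o,n)$. Find the largest $k\le n$ for which the points $x_k(h')$, over all test functions $h'$ compatible with the reply, lie within $1/k$ of each other. Output one of these points, or $o$ if there is no such $k$. By continuity, $k\to\infty$.

## 3. Main Results

### 3.1. The algorithm

Fix $\lambda_1>0$, $\mu\in(0,1)$ and a summable sequence $\delta_n\ge0$. Let $\beta_n\in(0,1)$ and $\epsilon_n\ge0$ satisfy $\beta_n\to0$, $\sum\beta_n=\infty$ and $\epsilon_n/\beta_n\to0$.

**Algorithm 1.** Start from $x_1\in M$.

*Step 1.* Choose $w_n$ with $d(w_n,x_n)\le\epsilon_n$, and compute
$$y_n=\operatorname*{argmin}_{y\in K}\Big\{g(w_n,y)+\frac{d^2(w_n,y)}{2\lambda_n}\Big\}.$$

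*Step 2.* Let $v_n\in\partial_2g(w_n,y_n)$ be a subgradient supplied by the optimality condition, so that
$$K\subset T_n:=\{y:\langle\log_{y_n}w_n-\lambda_nv_n,\log_{y_n}y\rangle\le0\}.$$
Choose a closed convex set $C_n$ with $K\subset C_n\subset T_n$, and compute
$$z_n=\operatorname*{argmin}_{y\in C_n}\Big\{g(y_n,y)+\frac{d^2(w_n,y)}{2\lambda_n}\Big\}.$$

*Step 3.* Set $x_{n+1}=\exp_{z_n}(\beta_n\log_{z_n}f(x_n))$. Put
$$r_n^2=d^2(w_n,y_n)+d^2(y_n,z_n),\qquad\Delta_n=g(w_n,z_n)-g(w_n,y_n)-g(y_n,z_n).$$
Set $\lambda_{n+1}=\min\{\lambda_n+\delta_n,\ \mu r_n^2/(2\Delta_n)\}$ if $\Delta_n>0$, and $\lambda_{n+1}=\lambda_n+\delta_n$ otherwise.

**Remark 2.** Step 1 includes the inertial rule of [3], and minimizes over $K$, as the proofs in [3] require. In constant curvature one may take $C_n=T_n$, as in [3]; see [18, Lemma 1]. In variable curvature $T_n$ need not be convex [19, Section 2.2], but $C_n=K$ is always allowed. We omit the stopping test, since a point of $S$ need not belong to $H(S)$.

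For a test function, Algorithm 1 reduces to $z_n=y_n=\operatorname{prox}_{\lambda_nh}(w_n)$ and $\lambda_{n+1}=\lambda_n+\delta_n$. With $w_n=x_n$ it is an exact method, and it is also continuous in the sense of Remark 1.

The first lemma is the usual extragradient estimate; compare [3, Lemmas 6–8].

**Lemma 1.** *Let $\bar\mu=(1-\mu)/2$.*

*(a) For all large $n$ and all $p\in S$, we have $d^2(z_n,p)\le d^2(w_n,p)-\bar\mu r_n^2$.*

*(b) If $x_n\to x$ and $r_n\to0$ along a subsequence, then $x\in S$.*

*(c) If $f$ is continuous and inward, then the sequences $x_n,w_n,y_n,z_n$ are bounded.*

*Proof.* By (A4), $\Delta_n\le\max\{c_1,c_2\}r_n^2$, so $\lambda_n$ is bounded away from zero. Since $\lambda_{n+1}\le\lambda_n+\delta_n$, it converges to a positive limit. Also $2\Delta_n\le\mu r_n^2/\lambda_{n+1}$.

Since $z_n\in T_n$, the subgradient inequality and (2) give
$$2\lambda_n(g(w_n,y_n)-g(w_n,z_n))\le-2\langle\log_{y_n}w_n,\log_{y_n}z_n\rangle\le d^2(w_n,z_n)-r_n^2.$$
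Adding (3) for $z_n$, we obtain, for $u\in K$,
$$d^2(z_n,u)\le d^2(w_n,u)-\Big(1-\frac{\mu\lambda_n}{\lambda_{n+1}}\Big)r_n^2+2\lambda_ng(y_n,u).$$
Taking $u=p$ and using (A1) proves (a). In case (b), the same inequality gives $\liminf g(y_n,u)\ge0$ along the subsequence. Since $y_n\to x\in K$, (A2) yields $x\in S$.

For (c), use (4) with $A=\sup\epsilon_n/\beta_n$, and put $R_n=\max\{R,d(x_n,p)\}$. For large $n$,
$$d(x_{n+1},p)\le\beta_n(R_n-A)+(1-\beta_n)(R_n+A\beta_n)\le R_n.$$
Thus $x_n$ is bounded, and (a) bounds the other sequences. ∎

For $p\in S$, write $\Phi_n=d^2(x_n,p)$ and $q(z,y)=\langle\log_zy,\log_zp\rangle$. For inward $f$, Taylor's formula on a ball containing all the points involved gives
$$\Phi_{n+1}\le d^2(z_n,p)-2\beta_nq(z_n,f(x_n))+C\beta_n^2d^2(z_n,f(x_n)).\tag{7}$$
By Lemma 1, for large $n$,
$$d^2(z_n,p)\le\Phi_n+C\epsilon_n-\bar\mu r_n^2.\tag{8}$$

**Proposition 1.** *Let $f$ be continuous and inward. Suppose that $p\in S$ satisfies*
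$$\langle V(x),\log_xp\rangle>0\qquad\forall x\in S\setminus\{p\}.\tag{9}$$
*Then $H(S)=\{p\}$ and $x_n\to p$. Condition (9) holds for some $p\in S$ whenever $H(S')$ is a singleton for every nonempty closed convex set $S'$.*

*Proof.* Condition (9) excludes all other points from the nonempty set $H(S)$.

Fix $\eta>0$. We claim that there is $c>0$ such that, for all large $n$ with $\Phi_n\ge\eta$,
$$\bar\mu r_n^2/\beta_n+2q(z_n,f(x_n))\ge c.$$
Otherwise the upper limit of the left side is nonpositive along a subsequence with $\Phi_n\ge\eta$ and $x_n\to x$. The second term is bounded, so $r_n\to0$ and $x\in S\setminus\{p\}$. That term then tends to $2\langle V(x),\log_xp\rangle>0$, a contradiction.

By (7) and (8), for large $n$ we have $\Phi_{n+1}\le\Phi_n-c\beta_n/2$ whenever $\Phi_n\ge\eta$. We also have $\Phi_{n+1}\le\Phi_n+C\beta_n$ in all cases. Since $\sum\beta_n=\infty$ and $\beta_n\to0$, eventually $\Phi_n\le2\eta$. Hence $x_n\to p$.

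Finally, suppose that $p\in H(S)$ and that (9) fails at $x$. Then both $p$ and $x$ belong to $H([p,x])$. This proves the last assertion. ∎

For a $\psi$-contraction, $P_{S'}\circ f$ has at most one fixed point. Subdividing geodesics into unit pieces gives $d(f(x),f(o))\le\psi(1)d(x,o)+1$, so $f$ is inward. Proposition 1 therefore gives the conclusion of [3, Theorem 1] for Algorithm 1, without the condition on the iterates.

### 3.2. Expansive maps in negative curvature

In this subsection the curvature is at most $-a^2<0$. The map $f$ is locally Lipschitz and satisfies
$$\operatorname{lip}f(x)\le\cosh(a\,\ell(x))\qquad\forall x\in U,\tag{10}$$
where $U$ is open.

**Lemma 2.** *Let $W\subset U$ be compact and convex.*

*(a) The set $U$ contains no orthogonal segment.*

*(b) If $p\ne x$ lie in $W$ and $\langle V(p),\log_px\rangle\le0$, then $\langle V(x),\log_xp\rangle>0$ unless $f$ fixes both points.*

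*(c) There is $c>0$ such that $\langle V(x),\log_xp\rangle\ge c\,\ell(x)^2$ for all $x\in W$ and all fixed points $p\in W$.*

*Proof.* **A differential inequality.** Let $\gamma:\mathbb R\to M$ be a unit-speed geodesic. Denote by $\gamma(\pi(y))$ the projection of $y$ onto $\gamma$, and by $\rho(y)$ its distance from $\gamma$. Every Lipschitz curve $y(t)$ satisfies the classical estimate
$$\big((\rho\circ y)'\big)^2+\cosh^2(a\rho(y))\big((\pi\circ y)'\big)^2\le\|y'\|^2\quad\text{a.e.}\tag{11}$$
Indeed, off $\gamma$, the nonradial part of $y'$ is $J(\rho)$ for a Jacobi field along the perpendicular from $\gamma$. This field has $J(0)=(\pi\circ y)'\gamma'$ and $\langle J'(0),J(0)\rangle=0$, so the bound following (5) applies. On $\{\rho\circ y=0\}$, use $(\rho\circ y)'=0$ a.e. and the nonexpansiveness of $\pi$.

Suppose that $\gamma([0,T])$ lies in a fixed compact subset of $U$. Put $y(t)=f(\gamma(t))$, and abbreviate
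$$\rho=\rho(y(t)),\qquad\pi=\pi(y(t)),\qquad\tau=t-\pi,\qquad\ell=\ell(\gamma(t)).$$
The function $s\mapsto d^2(y(t),\gamma(s))$ is minimal at $s=\pi$. Between $\pi$ and $t$, its second derivative lies in $[2,C]$. Consequently,
$$\rho^2+\tau^2\le\ell^2\le\rho^2+C\tau^2,\tag{12}$$
and $-\langle V,\gamma'\rangle$ has the sign of $\tau$ and absolute value at least $|\tau|$.

Since $\cosh^2(a\ell)$ is a smooth function of $\ell^2$, (12) gives $\cosh^2(a\ell)\le\cosh^2(a\rho)(1+C\tau^2)$. By (10) and (11), we get $c\rho'^2+\pi'^2\le1+C\tau^2$. Hence
$$2\tau'=2(1-\pi')\ge1-\pi'^2\ge c\rho'^2-C\tau^2.$$
The integrating factor $k(t)=\exp\int_0^tC\tau/2$ is bounded above and away from zero, and we obtain
$$(k\tau)'\ge c\rho'^2\quad\text{a.e.}\tag{13}$$

**Proof of (a).** Suppose that $\gamma([0,T])\subset U$ is an orthogonal segment. Then $\tau\equiv0$, and (13) shows that $\rho=\ell$ is a constant $D>0$. We move the segment toward its image. For small $s>0$, put
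$$\nu(t)=V(\gamma(t))/D,\qquad x_s(t)=\exp_{\gamma(t)}(s\nu(t)),$$
$$y_s(t)=f(x_s(t)),\qquad\tau_s(t)=t-\pi(y_s(t)).$$
The field $\nu$ is Lipschitz and $\langle\nabla_t\nu,\gamma'\rangle=0$ a.e. The Jacobi equation therefore gives $\|\partial_tx_s\|\le1+Cs^2$.

The function $y\mapsto d(x_s(t),y)+s-\rho(y)$ is nonnegative and vanishes at $y_0(t)$. Near that point its Hessian is uniformly bounded. Since $d(y_s,y_0)\le Cs$, it follows that
$$\ell(x_s)\le\rho(y_s)-s+Cs^2.$$
Using (10), (11), $\rho(y_s)=D+O(s)$ and $aD>0$, we find
$$|\partial_t\pi(y_s)|\le\frac{\cosh\big(a(\rho(y_s)-s/2)\big)}{\cosh(a\rho(y_s))}(1+Cs^2)\le1-cs.$$
Thus
$$\tau_s(2T/3)-\tau_s(T/3)\ge csT/3.\tag{14}$$

On the other hand, fix $t\in[T/3,2T/3]$. By orthogonality, the two geodesics from $\gamma(t\pm\sqrt s)$ to $x_s(t)$ have length at most
$$(s+Cs^2)^{1/2}\le\sqrt s+Cs^{3/2}.$$
They stay within distance $s$ of $\gamma([0,T])$. On them, both $\ell(x)$ and $\rho(f(x))$ equal $D+O(s)$. So $\pi\circ f$ is $(1+Cs)$-Lipschitz along them, by (10) and (11).

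Since $\pi(f(\gamma(t\pm\sqrt s)))=t\pm\sqrt s$, we obtain
$$|\pi(y_s(t))-(t\pm\sqrt s)|\le\sqrt s+Cs^{3/2}$$
for both signs. Hence $|\tau_s(t)|\le Cs^{3/2}$, which contradicts (14) for small $s$.

**Proof of (b).** Let $\gamma(0)=p$ and $\gamma(T)=x$. The hypothesis gives $\tau(0)\ge0$. If $\langle V(x),\log_xp\rangle\le0$, then $\tau(T)\le0$. By (13), $\tau\equiv0$ and $\rho$ is constant. Part (a) forces $\rho\equiv0$, so both points are fixed.

**Proof of (c).** Now $\tau(0)=\rho(0)=0$. By (13) and the Cauchy–Schwarz inequality, $T\tau(T)\ge c\rho(T)^2$. Also $0\le\tau(T)\le\ell(x)\le CT$, so $T\tau(T)\ge c\tau(T)^2$. By (12),
$$\langle V(x),\log_xp\rangle\ge T\tau(T)\ge c\,\ell(x)^2.\qquad∎$$

**Theorem 1.** *Suppose that the curvature is at most $-a^2<0$. Let $f$ be inward and locally Lipschitz, and let (10) hold on an open set $U\supset S$. Then one of the following holds.*

*(a) $H(S)$ is a singleton, and Algorithm 1 converges to it.*

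*(b) $H(S)=S\cap\operatorname{Fix}f$ has at least two points, and Algorithm 1 converges to one of them provided that $\sum\epsilon_n<\infty$.*

*Proof.* Suppose that some $p\in H(S)$ is not fixed by $f$, or that $S\cap\operatorname{Fix}f=\{p\}$. Then Lemma 2(b) gives (9), and Proposition 1 gives (a).

Otherwise $H(S)=S\cap\operatorname{Fix}f$ has at least two points. Assume that $\sum\epsilon_n<\infty$, fix $p\in H(S)$, and write $\ell_n=\ell(x_n)$. We claim that, for large $n$,
$$\Phi_{n+1}\le\Phi_n-\tfrac{\bar\mu}2r_n^2-c\beta_n\ell_n^2+C\epsilon_n.\tag{15}$$

Let $B$ be a closed ball containing $p$, all the iterates and all $f(x_n)$. Let $W\subset U$ be a small closed metric neighborhood of $S\cap B$. It is compact and convex. By Lemma 1(b), $r_n$ is bounded away from zero over the large indices with $x_n\notin W$. For those indices, (15) follows from (7), (8) and $\beta_n\to0$.

Now let $x_n\in W$, and put $e_n=d(x_n,z_n)\le\epsilon_n+\sqrt2\,r_n$. The smooth function
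$$E(z,y)=d^2(y,p)-d^2(z,p)+2q(z,y)$$
is a first-order Taylor remainder. It and its differential vanish on the diagonal, so $\|\operatorname{grad}_zE\|\le Cd(z,y)$ on $B\times B$. Comparing $E(z_n,f(x_n))$ with $E(x_n,f(x_n))$ and applying Lemma 2(c), we get
$$2q(z_n,f(x_n))\ge2c\ell_n^2+d^2(z_n,p)-\Phi_n-Ce_n(e_n+\ell_n).$$
Substitution in (7) gives
$$\Phi_{n+1}\le(1-\beta_n)d^2(z_n,p)+\beta_n\Phi_n-2c\beta_n\ell_n^2+C\beta_ne_n(e_n+\ell_n)+C\beta_n^2(e_n+\ell_n)^2.$$
Now (8), Young's inequality and $\beta_n\to0$ prove (15).

Therefore $d(x_n,p)$ converges for every $p\in H(S)$, and $\sum(r_n^2+\beta_n\ell_n^2)<\infty$. Thus $r_n\to0$ and $\liminf\ell_n=0$. By Lemma 1(b), there is a cluster point $p\in S\cap\operatorname{Fix}f$. For this point the limit of $d(x_n,p)$ is zero. ∎

### 3.3. Lower bounds

We construct decreasing convex sets whose selected points alternate between two separated regions. Resisting oracles are due to Nemirovski and Yudin [20], and alternation arguments are standard for problems defined by limits [21]. The geometric task here is to construct the sets from a local property of $f$.

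**Theorem 2.** *If $f\in C^1$ has an orthogonal segment or a repelling direction, then no finite-precision method succeeds for $f$. This remains true when only $C^1$ test functions are allowed.*

*Proof.* Let $\gamma$ be the unit-speed geodesic containing the segment, with $o=\gamma(0)$ an interior point of the segment. In the second case, let $\gamma'(0)$ be the repelling direction at $o$.

**An ordinary differential equation.** Put $N_t(y)=\log_{\gamma(t)}y/d(\gamma(t),y)$. For $(t,s)$ near $(0,0)$, the map
$$\omega\mapsto N_t\big(f(\exp_{\gamma(t)}s\omega)\big)$$
of the unit sphere of $T_{\gamma(t)}M$ has Lipschitz constant $O(|s|)$. It therefore has a unique fixed point $\omega(t,s)$, which is $C^1$ by the implicit function theorem. Define $b(t,s)=\langle\omega(t,s),\gamma'(t)\rangle$. Then $b(t,0)=\langle V,\gamma'\rangle/\|V\|$.

For every sufficiently small $\delta>0$, the equation
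$$R'=-b(t,R),\qquad|t|\le\delta,$$
has a concave solution with $0\le R\le\delta/4$. For an orthogonal segment, take $R=0$. For a repelling direction, we have $b(0,0)=0$ and $b_t(0,0)>0$; take $R(0)=\delta^{3/2}$. Then $R'=O(\delta)$, so $R=\delta^{3/2}+O(\delta^2)$, and $R''=-b_t+b_sb<0$.

Take $\delta$ so small that also $|b_s|\le1/(4\delta)$ on $[-\delta,\delta]^2$, and that $B(o,2\delta)$ is disjoint from its image under $f$.

**The convex sets.** For $k\ge1$, let $\eta_k=3^{-k}\delta/4$ and
$$R_k(t)=R(t)+\eta_k\big(2+(-1)^kt/\delta\big),\qquad S_k=\bigcup_{|t|\le\delta}\bar B(\gamma(t),R_k(t)).$$
Each $R_k$ is concave, and $0<R_{k+1}\le R_k\le\delta/2$. By joint convexity of the distance, the $S_k$ are decreasing compact convex sets. Since $|R_k-R|\le3\eta_k$,
$$(-1)^k\big(R_k'+b(t,R_k)\big)\ge\frac{\eta_k}{\delta}-\frac{3\eta_k}{4\delta}>0.\tag{16}$$

Let $p\in H(S_k)$ and $y=f(p)$, so that $y\notin S_k$. Choose $t$ with $p\in\bar B(\gamma(t),R_k(t))$. Since $p=P_{S_k}y$, we have $p=\exp_{\gamma(t)}(R_k(t)N_t(y))$, and $t$ minimizes
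$$t'\mapsto d(y,\gamma(t'))-R_k(t').$$
The formula for $p$ shows that $N_t(y)=\omega(t,R_k(t))$. Hence the derivative of this function at $t$ is $-b(t,R_k(t))-R_k'(t)$. By (16), $t=(-1)^k\delta$. We conclude that
$$H(S_k)\subset O_k:=B\big(\gamma((-1)^k\delta),\,2\delta/3\big).$$
The balls for even and odd $k$ are a positive distance apart.

**The replies.** We choose weights $0<\zeta_k\le2^{-k}$ inductively and put
$$h_k=\sum_{j\le k}\zeta_j\operatorname{dist}^2(\cdot,S_j).$$
This is a $C^1$ test function with minimizing set $S_k$.

In stage $k$, answer every query with $h_k$. End the stage as soon as an output lies in $O_k$. Then choose $\zeta_{k+1}$ so small that, on each ball queried so far, the new summand is at most $2^{-k-1}$ times the tolerance of that query. Every reply remains valid for all later $h_j$ and for their limit.

If stage $k$ never ends, we have a valid run for $h_k$ that does not converge to a point of $H(S_k)$. Otherwise we have a valid run for the $C^1$ test function $h=\lim h_k$, whose minimizing set is $\bigcap S_k$. That run visits both separated balls infinitely often, so it diverges. ∎

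In constant curvature, one more dimension lets us hide the minimizers from exact queries.

**Theorem 3.** *Let $M=\mathbb R^m$ or $M=\mathbb H^m_a$, with $m\ge3$. If $f\in C^1$ has a repelling direction, then no exact method succeeds for $f$. This remains true when only $1$-Lipschitz test functions are allowed.*

*Proof.* Let $e$ be a repelling direction at $o$. Use Cartesian or Beltrami–Klein coordinates $\xi$ centered at $o$, with the first axis along $e$ and the third along $V(o)$. Geodesics are straight in these coordinates, so geodesic convexity is ordinary convexity. Our sets lie in the subspace with coordinates $(t,j,s)=(\xi_1,\xi_2,\xi_3)$.

Put $\alpha_i=\langle V,\partial_i\rangle$ and $b=\alpha_1/\alpha_3$. Then $b(0)=0$ and $b_t(0)>0$. Choose $\delta$ so that, on $[-\delta,\delta]^3$,
$$\alpha_3>0,\qquad|b|\le1/4,\qquad|b_s|\le1/(4\delta),\qquad b_t-b_sb>0.$$
Let $R_j$ solve $R_j'=-b(t,j,R_j)$ with $R_j(0)=0$. On $[-\delta,\delta]$ it is concave, satisfies $|R_j|\le\delta/4$, and depends continuously on $j$.

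**Blocks.** Given $|j_0|<\delta$, $0<\eta\le\delta/12$ and $\sigma=\pm1$, put
$$R=R_{j_0}+\eta(2+\sigma t/\delta).$$
By the calculation (16) and continuity, there is a closed interval $I_0\subset(-\delta,\delta)$, with $j_0$ in its interior, such that
$$\sigma\big(R'+b(t,j,R)\big)>0,\qquad|R_j-R_{j_0}|\le\eta/2\qquad(j\in I_0,\ |t|\le\delta).$$
For a nonempty closed interval $I\subset I_0$, call
$$D=\{(t,j,s):|t|\le\delta,\ j\in I,\ -\delta\le s\le R(t)\}$$
a *block of sign $\sigma$*. It is compact and convex.

A point of $H(D)$ has $s=R(t)$, because $\alpha_3>0$. If $t\ne\sigma\delta$, we can move along the top of $D$ with velocity $\sigma(1,0,R')$. The inner product of this velocity with $V$ is $\sigma\alpha_3(b+R')>0$, which is impossible at a point of $H(D)$. Hence
$$H(D)\subset\{\sigma\xi_1=\delta\}.\tag{17}$$

If $I$ has positive length, we can shrink $D$ in two ways, each preserving positive length.

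- We can exclude any prescribed point by shortening $I$.
- We can *flip* the sign. Take a new $j_0$ in the interior of $I$, replace $(\eta,\sigma)$ by $(\eta/6,-\sigma)$, and choose the new interval inside $I$. The new top is at most the old $R_{j_0}+\eta$, so the new block lies in $D$.

**The replies.** Start with a block $D_0$ whose interval has positive length. Put $h_0=\operatorname{dist}(\cdot,D_0)$, $m_0=0$ and $\zeta_0=1$.

Suppose that $h_{n-1}$ has minimum $m_{n-1}$ and minimizing set $D_{n-1}$. Suppose also that closed balls $U_1,\dots,U_{n-1}$ disjoint from $D_{n-1}$ have been chosen. On receiving the query $(w,\lambda)$, flip the block if the preceding output satisfied $\sigma\xi_1>\delta/2$. Then shrink it to exclude $\operatorname{prox}_{\lambda h_{n-1}}(w)$, and call the result $D_n$. Define
$$h_n=\max\big\{h_{n-1},\ m_{n-1}+\zeta_n(1+\operatorname{dist}(\cdot,D_n))\big\}.$$
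Its minimum is $m_n=m_{n-1}+\zeta_n$, attained exactly on $D_n$.

As $\zeta_n\to0$, this function tends locally uniformly to $h_{n-1}$. Also $h_{n-1}>m_{n-1}$ on the compact sets $U_i$. We can therefore choose $0<\zeta_n\le\zeta_{n-1}/(n+1)$ so that
$$h_n=h_{n-1}\ \text{ on }U_1\cup\dots\cup U_{n-1},\qquad y_n:=\operatorname{prox}_{\lambda h_n}(w)\notin D_n.$$
Choose a closed ball $U_n$ of positive radius about $y_n$, disjoint from $D_n$. Reply with $y_n$ and the germ of $h_n$ there.

The function $h=\sup h_n$ is convex and $1$-Lipschitz, and it equals $h_n$ on $U_n$. A local minimizer of a convex function is global, so all replies are correct for $h$.

On $D_\infty=\bigcap D_n$, the function $h$ equals $m_\infty=\lim m_n$. If $x\notin D_\infty$, then for large $n$,
$$h(x)\ge m_n+\zeta_n\operatorname{dist}(x,D_n)>m_\infty,$$
because $m_\infty-m_n=o(\zeta_n)$. Thus $\operatorname{argmin}h=D_\infty$.

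If there are finitely many flips, then $D_\infty$ is a block with the last sign $\sigma$, and all late outputs satisfy $\sigma\xi_1\le\delta/2$. By (17), the method fails. If there are infinitely many flips, then $\xi_1(x_n)>\delta/2$ and $\xi_1(x_n)<-\delta/2$ both occur infinitely often, so the outputs diverge. ∎

### 3.4. The admissible maps and the sharp threshold

The next lemma adapts the differential criteria for generalized monotonicity of Crouzeix and Ferland [22].

**Lemma 3.** *Let $m\ge2$. Suppose that $f\in C^1$ has a discrete fixed point set and no repelling direction.*

*(a) There are no $x,y$ with both $\langle V(x),\log_xy\rangle<0$ and $\langle V(y),\log_yx\rangle<0$.*

*(b) If, in addition, the fixed points are nondegenerate and there is no orthogonal segment, then $H(S')$ has at most one point for every closed convex set $S'$.*

*Proof.* For a unit-speed geodesic $\gamma$, put $u=\langle V\circ\gamma,\gamma'\rangle$. On a segment without fixed points, write $\gamma'=e_\perp+uV/\|V\|^2$, where $e_\perp\perp V$. Then
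$$u'\le\langle\nabla_{e_\perp}V,e_\perp\rangle+C|u|\le C|u|.$$
So $u$ remains negative once it is negative. The inequalities in (a) say that $u(0)<0<u(T)$ on the segment from $x$ to $y$. They persist under small perturbations of the endpoints. Since $m\ge2$, such a perturbation makes the segment avoid the closed discrete set $\operatorname{Fix}f$. This proves (a).

For (b), we first show that
$$\langle V(x),\log_xy\rangle\le0\quad\Longrightarrow\quad\langle V(y),\log_yx\rangle\ge0.\tag{18}$$
Suppose that (18) fails. By (a), the first quantity is zero. If $V(x)\ne0$, a small displacement of $y$ makes it negative. If $V(x)=0$, a small displacement of $x$ does so, because $\nabla V(x)$ is invertible. In both cases we contradict (a).

Now let $p\ne q$ belong to $H(S')$. Applying (18) from $p$ gives $u\le0$ on $[p,q]$, and applying it from $q$ gives $u\ge0$. Any subsegment avoiding the fixed points is then orthogonal, a contradiction. ∎

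**Theorem 4.** *Let $m\ge2$, and let $f$ be an inward $C^1$ map whose fixed points are nondegenerate. The following are equivalent.*

*(i) Some finite-precision method succeeds for $f$.*

*(ii) The map $f$ has neither an orthogonal segment nor a repelling direction.*

*(iii) $H(S')$ is a singleton for every nonempty closed convex set $S'$.*

*(iv) For every problem satisfying (A1)–(A4) with $S\neq\emptyset$, and all parameters allowed in Section 3.1, Algorithm 1 converges to a point of $H(S)$.*

*Proof.* Theorem 2 gives (i)⇒(ii). Nondegenerate fixed points are isolated, so Lemma 3 and inwardness give (ii)⇒(iii). Proposition 1 gives (iii)⇒(iv). Remarks 1 and 2 give (iv)⇒(i). ∎

**Theorem 5.** *Let $m\ge2$, and let $\Lambda:[0,\infty)\to[0,\infty)$ be continuous.*

*(a) If $f$ is inward and $C^1$, with $\|df_x\|<\Lambda_M(\ell(x))$ for all $x$, then the statements of Theorem 4 hold.*

*(b) Suppose that $\Lambda(D)>\Lambda_M(D)$ for some $D>0$. Then there is a $C^\infty$ map $f$, constant outside a ball, with*
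$$\|df_x\|\le\Lambda(\ell(x))\qquad\forall x\in M,\tag{19}$$
*for which no finite-precision method succeeds. If $M=\mathbb R^m$ or $\mathbb H^m_a$ and $m\ge3$, no exact method succeeds for this map either.*

*(c) Let $M=\mathbb H^m_a$. Every smooth inward map satisfying (19) admits a successful finite-precision method if and only if*
$$\Lambda(D)\le\cosh(aD)\qquad\forall D\ge0.$$
*For $m\ge3$, the same equivalence holds for exact methods. When the inequality holds, Algorithm 1 with $\sum\epsilon_n<\infty$ converges to a point of $H(S)$ for all these maps and all problems satisfying (A1)–(A4) with $S\ne\emptyset$.*

*Proof.* (a) At a fixed point, $\|df_x\|<\Lambda_M(0)=1$, so the point is nondegenerate. At any other point, (5) and (6) give $\langle\nabla_eV,e\rangle<0$ for every unit $e\perp V$. This excludes orthogonal segments and repelling directions.

(b) Choose $\gamma$ and $J$ as in (5) with $\|J(D)\|<\Lambda(D)$. Add a small positive multiple of $J(0)$ to the initial derivative $J'(0)$. This preserves the inequality and makes $\langle J'(0),J(0)\rangle>0$. Put $o=\gamma(0)$ and $e=J(0)$.

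For small $\varepsilon>0$, choose a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\varepsilon,\infty)$, and satisfies $t|\chi'(t)|\le\varepsilon$. Such a function exists because $\int_0^\varepsilon dt/t=\infty$. Define
$$\varphi(x)=\chi(d(x,o))\langle\log_ox,e\rangle,\qquad f(x)=\exp_{\gamma(D)}\big(\varphi(x)J(D)\big).\tag{20}$$
Then $|\varphi|\le\varepsilon$ and $\|\operatorname{grad}\varphi\|\le1+\varepsilon$. Outside $B(o,\varepsilon)$ we have $df=0$. Inside this ball,
$$\|df_x\|\le(1+\varepsilon)\|J(D)\|,\qquad|\ell(x)-D|\le\varepsilon(1+\|J(D)\|).\tag{21}$$
By continuity of $\Lambda$, (19) holds for small $\varepsilon$.

Since $f(o)=\gamma(D)$ and $df_oe=J(D)$, formula (6) shows that $e$ is a repelling direction. Theorems 2 and 3 apply.

(c) Sufficiency follows from Theorem 1 and Remarks 1 and 2. If the inequality fails, then by continuity it fails at some $D>0$. Part (b) applies because $\Lambda_M(D)=\cosh(aD)$, and the map it produces is inward. ∎

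## 4. Applications

### 4.1. Viscosity maps with large Lipschitz constants

**Corollary 1.** *Suppose that the curvature is at most $-a^2<0$. Let $f$ be inward and $L$-Lipschitz, with $L\ge1$, and assume that*
$$d(x,f(x))>a^{-1}\operatorname{arcosh}L\qquad\forall x\in K.$$
*Then $P_S\circ f$ has a unique fixed point, and Algorithm 1 converges to it.*

*Proof.* Condition (10) holds on the open set $\{x:\ell(x)>a^{-1}\operatorname{arcosh}L\}$, which contains $K$. Since $f$ has no fixed point in $S$, Theorem 1(a) applies. ∎

The hypotheses can be checked without knowing $S$. The permitted Lipschitz constant grows exponentially with the displacement.

### 4.2. Bilevel optimization with a nonconvex upper level

A point $p\in S$ is *stationary* for $F$ on $S$ if $\langle\operatorname{grad}F(p),\log_py\rangle\ge0$ for all $y\in S$.

**Corollary 2.** *Let $m\ge2$. Suppose that $F\in C^2(M)$ has isolated critical points and is not geodesically quasiconvex. Then no finite-precision method converges, for every test function $h$, to a stationary point of $F$ on $\operatorname{argmin}h$. In $\mathbb R^m$ and $\mathbb H^m_a$ with $m\ge3$, no exact method does so.*

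*Proof.* Put $f(x)=\exp_x(-\operatorname{grad}F(x))$. Then $V=-\operatorname{grad}F$, and $H(S)$ is the set of stationary points. Since $F$ is not quasiconvex, some geodesic satisfies
$$(F\circ\gamma)'(t_1)>0>(F\circ\gamma)'(t_2)\qquad\text{for some }t_1<t_2.$$
By Lemma 3(a), $f$ has a repelling direction. Now apply Theorems 2 and 3. ∎

## 5. Example

Let $M=\mathbb H^3_1$ and $D=5.3$, so that $100<\cosh D<101$. Let $E$ be a parallel unit normal field along a unit-speed geodesic $\gamma$. For $L>0$, put
$$J(t)=\frac{\sinh(D-t)+L\sinh t}{\sinh D}\,E(t),$$
and define $f_L$ by (20), with $o=\gamma(0)$ and $e=E(0)$. This map is smooth and has bounded range. By (6),
$$\|d(f_L)_o\|=L,\qquad\langle\nabla_eV,e\rangle=\frac{D(L-\cosh D)}{\sinh D}.$$

For $L=100$ and small $\varepsilon$, (21) gives $\|d(f_L)_x\|<\cosh\ell(x)$ everywhere. By Theorem 5(a), Algorithm 1 converges to the unique selected point of every solvable problem satisfying (A1)–(A4).

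For $L=101$, the direction $e$ is repelling. Every deterministic method of Definition 2 then fails on some convex minimization problem, even with exact proximal points and derivatives.

## 6. Conclusions

For inward maps on hyperbolic space, the contraction hypothesis of [3] can be replaced by
$$\operatorname{lip}f(x)\le\cosh\big(a\,d(x,f(x))\big),$$
provided that the inertial displacements are summable. No continuous bound in terms of the displacement can exceed this one, for any deterministic finite-precision method in dimension at least two or any exact method in dimension at least three. On every Hadamard manifold of dimension at least two, the viscosity method already handles all inward $C^1$ maps with nondegenerate fixed points that any finite-precision method can handle.

Our lower bounds concern convergence of the whole sequence to a point. They do not exclude $\operatorname{dist}(x_n,H(S))\to0$. Randomized methods, and exact oracles in dimension two or in variable curvature, are not treated.
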